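\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\U}{\mathbf{U}^\star}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\cone}{\operatorname{cone}}
\title{Growth and Collapse of the Data Cone\\ under Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Cone Collapse algorithm of Nguyen and Pimentel-Alarc\'on replaces the $m$ rows of a nonnegative $m\times n$ matrix by the extreme rays of the cone they generate, and orthogonal NMF (ONMF) is then run on these rays. We ask how many rays remain when the data are noisy, and what they retain. For a bounded positive signal with log-normal noise and $\log m=O(\log^2 n)$, we determine the number of rays up to a factor polynomial in $n$. It is far from monotone in $m$. Every row is extreme until $\log m$ reaches about $\log^2 n/(2\sigma^2)$, where $\sigma$ is the noise level. Further rows then make the number of rays \emph{fall}, from $\exp(\Theta(\log^2 n))$ to $\exp(\Theta(\log^{3/2} n))$. The fall ends when $\log m$ has grown by the factor $3+2\sqrt2$. Beyond that point every extreme ray lies within $1/n$ of a coordinate axis. Essentially every clustering is then nearly optimal for ONMF on the rays, even when ONMF on the original matrix recovers planted clusters.
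\end{abstract}

\section{Introduction}

Nonnegative matrix factorization (NMF) \cite{lee} can be read as the search for a cone with few generators that contains the data. For separable matrices the generators are the extreme rays of the data cone itself, and this observation underlies provable factorization algorithms \cite{stodden,arora}.

Nguyen and Pimentel-Alarc\'on \cite{source} use extreme rays without assuming separability. Given $\X\in\mathbb{R}^{m\times n}_+$ with $m$ features and $n$ samples, their Cone Collapse algorithm computes the matrix $\U\in\mathbb{R}^{n\times c}_+$ of unit extreme rays of $\cone(\X^\top)$. Their clustering method, CC--NMF, applies orthogonal NMF (ONMF) \cite{ding} to $\U$. The first stage therefore selects $c$ of the $m$ features. Their analysis concerns the correctness of this computation and does not address how large $c$ is or which features are selected.

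One might expect that noise in high dimension makes every row extreme unless $m$ is exponential in $n$, and that more rows give more rays. We show that both expectations fail for log-normal noise, a standard model for positive measurements.

\paragraph{Our approach.}
Among many rows, a few contain one very large entry, which we call a \emph{spike}, or one very small entry, which we call a \emph{dip}. Spiked rows are close to the coordinate axes and can be combined to produce ordinary rows. A row escapes this fate when it has a spike or a dip that the spiked rows cannot match. We turn this picture into matching upper and lower bounds on $c$.

\paragraph{Contributions.}
\begin{itemize}
\item We determine the \textbf{number of extreme rays} up to a factor $n^{O(1)}$ throughout the range $\log m=O(\log^2n)$ (Theorem~\ref{thm:count}). There are four regimes, and the count decreases in the middle two.
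\item We find an \textbf{all-or-nothing threshold} at which $c$ passes from exactly $m$ to $o(m)$ (Theorem~\ref{thm:threshold}).
\item We describe the \textbf{collapsed cone}: in the last regime all its extreme rays are close to coordinate axes (Theorem~\ref{thm:shape}).
\item We deduce that the cone stage can \textbf{flatten the clustering objective} on data that ONMF alone clusters correctly (Corollary~\ref{cor:cluster}).
\end{itemize}

\paragraph{Organization.}
Earlier results are discussed in Section~\ref{sec:related}, and the model is set up in Section~\ref{sec:model}. The three theorems are proved in Section~\ref{sec:theory} and applied to clustering in Section~\ref{sec:cluster}. Limitations are collected in Section~\ref{sec:conclusion}.

\section{Related work}\label{sec:related}

\paragraph{Convex position in high dimension.}
Exponentially many uniform points in a ball are in convex position \cite{bf}, and exponentially many are needed to fill a cube \cite{dfm}. The closest result to our setting is due to Grechuk, Gorban, Mirkes and Tyukin \cite{oneshot}. They prove that exponentially many vectors with i.i.d.\ nonconstant nonnegative entries are in convex position, however heavy the tail, and that this fails for two-sided Cauchy entries. Their theorem covers the convex hull of log-normal rows. We show that the conic hull of the same rows loses almost all its generators at a quasi-polynomial sample size.

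\paragraph{Random cones and depth.}
Face numbers of cones generated by symmetric random vectors have thresholds when $m$ is proportional to $n$ \cite{dt,gkt}. For an arbitrary law, Hayakawa, Lyons and Oberhauser \cite{hlo} show that the sample size needed to capture a point in the convex hull is the reciprocal of its halfspace depth, up to a factor linear in the dimension. Counting vertices by this route requires the distribution of the depth far into its tail, which to our knowledge was not known for the model studied here. Deterministic bodies inside symmetric heavy-tailed polytopes are identified in \cite{guedon}.

\paragraph{Monotonicity of the number of vertices.}
The expected number of vertices increases with the sample size for Gaussian samples \cite{kt}. It also increases for uniform samples from any convex body, as proved in the plane in \cite{devillers}, in dimension three in \cite{aiger}, and in all dimensions by Pafis and Tziotziou \cite{pt}. Specially constructed planar laws violate monotonicity \cite{devroye,wet}. Rescaling log-normal rows to have sum one gives the classical logistic-normal law on the simplex \cite{aitchison}, and turns extreme rays into vertices. Our count shows that for this law monotonicity fails by a factor superpolynomial in the dimension. We know of no earlier result of this kind for a standard family.

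\section{Model}\label{sec:model}

\subsection{The noisy data cone}
Fix $\sigma>0$, $K\ge1$ and $B\ge3$. Let $\M$ be any deterministic $m\times n$ matrix with entries in $[1,K]$, and let
\[
X_{ij}=M_{ij}\,\xi_{ij},\qquad \xi_{ij}=e^{\sigma g_{ij}},
\]
where the $g_{ij}$ are independent standard Gaussians. Write $\x_1,\dots,\x_m\in\mathbb{R}^n$ for the rows of $\X$. Call a row \emph{extreme} if it is not in the cone of the other rows. Almost surely no two rows are proportional, so the number $c$ of extreme rays is the number of extreme rows. Rescaling the rows or columns of $\X$ by positive numbers does not change $c$.

We use the parameters
\[
\ell=\log n,\qquad \lambda=\ell/\sigma,\qquad s=\sqrt{2\ell},\qquad R=\sqrt{2\log m},\qquad \nu=\E\xi_{ij}=e^{\sigma^2/2},
\]
and \textbf{assume throughout that $R\le B\lambda$} and that $n$ is large. Constants may depend on $\sigma,K,B$ and other fixed parameters, but not on $m,n,\M$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$. For the Gaussian density $\varphi$ and tail $Q(u)=\PP(g\ge u)$ we use the standard bounds
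\begin{equation}\label{eq:tail}
\frac{\varphi(u)}{1+u}\le Q(u)\le\min\Big\{e^{-u^2/2},\frac{\varphi(u)}{u}\Big\}\qquad(u>0).
\end{equation}

\subsection{Spikes and dips}
\paragraph{Intuition.}
On the scale of the $g_{ij}$, the $m$ rows realize roughly every sparse pattern of Euclidean norm at most $R$. Suppose that we rebuild a typical row from $n$ other rows, each with a spike of height $b$ in a different coordinate. Their remaining entries add up to about $ne^{-\sigma b}$ in every coordinate. This must not exceed the smallest entry of the target, which is about $e^{-\sigma s}$, so we need $b\ge\lambda+s$. If the target has a dip of depth $a$, the spiked rows also need a dip in that coordinate, of a depth $d$ with $b+d-\lambda\ge a$. Such rows exist when $b^2+d^2\le R^2$.

For $R\ge\lambda+s$, maximizing $b+d-\lambda$ under these constraints gives
\begin{equation}\label{eq:bd}
b=\max\{\lambda+s,\ R/\sqrt2\},\qquad d=\sqrt{R^2-b^2},\qquad a_*=b+d-\lambda .
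\end{equation}
Dips deeper than $a_*$ should therefore survive. So should spikes higher than $R-s$, since no row exceeds them by the margin $s$. We set $\rho=0$ if $R\le\lambda+s$ and $\rho=\min\{a_*,R-s\}$ otherwise. Explicitly,
\begin{equation}\label{eq:rho}
\rho=\begin{cases}
0, & R\le\lambda+s,\\
s+\sqrt{R^2-(\lambda+s)^2}, & \lambda+s<R\le\sqrt2(\lambda+s),\\
\sqrt2R-\lambda, & \sqrt2(\lambda+s)<R\le(1+\sqrt2)(\lambda-s),\\
R-s, & R>(1+\sqrt2)(\lambda-s).
\end{cases}
\end{equation}
The prediction, proved in the next section, is that a fraction of about $e^{-\rho^2/2}$ of the rows is extreme.

\section{Theoretical justification}\label{sec:theory}

To show that a row is extreme we use the following \emph{ratio test}. Let $f,p$ be linear functionals, with $p$ positive on all rows. If $f/p$ is strictly smaller at $\x_i$ than at every other row, then $\x_i$ is extreme. Indeed, the value of $f/p$ at a conic combination of rows is a weighted average of its values at those rows.

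We need four lemmas. For fixed $\eta\in(0,1/2]$, put
\[
D_i=\{j:g_{ij}\le-s+\eta\},\qquad f_i(\z)=\frac{e^{\sigma s}}{|D_i|}\sum_{j\in D_i}z_j .
\]

\begin{lemma}[all rows are regular]\label{lem:regular}
With probability $1-o(1/m)$, the following hold for all $i$.
\begin{itemize}
\item[(a)] $D_i\ne\emptyset$, $f_i(\x_i)\le Ke^{\sigma\eta}$, and $f_i(\x_{i'})\ge(1-\eta)\nu e^{\sigma s}$ for all $i'\ne i$.
\item[(b)] Let $\xi_i^{(2)}$ be the second largest of $\xi_{i1},\dots,\xi_{in}$. For all $J\subseteq[n]$ with $|J|\ge n-n/\sqrt\ell$,
\[
(1-\eta)\nu n\le\sum_{j\in J}\xi_{ij}\le2\nu n+\max_{j\in J}\xi_{ij}+O\big(\xi_i^{(2)}\big).
\]
\end{itemize}
Moreover, for each fixed integer $q$, w.h.p.:
\begin{itemize}
\item[(c)] $\sum_{j\in S}g_{ij}^2\le R^2+(2q+2)\ell$ for all $i$ and all $S\subseteq[n]$ with $|S|\le q$.
\end{itemize}
\end{lemma}

The next lemma is a form of Kaykobad's criterion for positive solutions of linear systems \cite{kaykobad}.

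\begin{lemma}[rebuilding a vector from spikes]\label{lem:rebuild}
Let $\x,\vv^1,\dots,\vv^n\in\mathbb{R}^n$ have positive entries. If $\sum_{k\ne j}x_kv^k_j/v^k_k\le x_j$ for every $j$, then $\x\in\cone(\vv^1,\dots,\vv^n)$.
\end{lemma}

For a row with Gaussian entries $g_1,\dots,g_n$ and for $t\ge s$, define its \emph{height} and its \emph{dip cost} by
\[
h=\frac1\sigma\log\sum_je^{\sigma g_j},\qquad Z_t=-\sum_{j:\,g_j<-t}\log Q(-g_j-t).
\]

\begin{lemma}[extreme rows are hard to match]\label{lem:absorb}
Let $C_0=\sigma^{-1}\log(2\nu K^2)$. With probability $1-o(1/m)$, every extreme row satisfies
\[
Q(h+t+C_0)\,e^{-Z_t}\le 8n/m\qquad\text{for all }t\ge s.
\]
\end{lemma}

\begin{lemma}[moments of the dip cost]\label{lem:moment}
Let $t\ge s+1$, $0<u\le B\lambda$ and $1\le\theta\le\min\{3,1+2t/u\}$. Then
\[
\E\Big[e^{\theta Z_t}\,\mathbf{1}\{Z_t>0,\ \min_jg_j\ge-t-u\}\Big]\le\min\{1,\ n^2e^{-t^2/2}\}.
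\]
The same bound holds if one coordinate is omitted.
\end{lemma}

The lemmas are proved in the Appendix. Lemma~\ref{lem:regular} supplies the functionals for the ratio test. Part (a) also shows that every row remains a vertex of the \emph{convex} hull, in agreement with \cite{oneshot}. Lemmas~\ref{lem:rebuild} and \ref{lem:absorb} give a necessary condition for a row to be extreme, and Lemma~\ref{lem:moment} bounds how often it holds. By Lemma~\ref{lem:regular}(b), $h\le\max\{\lambda,\max_jg_j\}+O(1)$. Hence there is a constant $C_1>0$ such that, with probability $1-o(1/m)$, every extreme row satisfies
\begin{equation}\label{eq:necessary}
Q\big(\max\{\lambda,\max_jg_j\}+t+C_1\big)\,e^{-Z_t}\le8n/m\qquad\text{for all }t\ge s.
\end{equation}

\subsection{The number of extreme rays}

\begin{theorem}\label{thm:count}
There is a constant $C=C(\sigma,K,B)$ such that w.h.p.
\[
n^{-C}\,me^{-\rho^2/2}\ \le\ c\ \le\ n^{C}\,me^{-\rho^2/2},
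\]
and the same bounds hold for $\E c$. In particular, if $R/\lambda\to\beta$, then in probability
\[
\frac{2\sigma^2\log c}{\log^2n}\ \longrightarrow\
\begin{cases}
\beta^2,&0\le\beta\le1,\\
1,&1\le\beta\le\sqrt2,\\
1-(\beta-\sqrt2)^2,&\sqrt2\le\beta\le1+\sqrt2,\\
0,&\beta\ge1+\sqrt2.
\end{cases}
\]
For $\beta>1+\sqrt2$ we have $\log c=2\sqrt{\log m\,\log n}+O(\log n)$ w.h.p.
\end{theorem}

\begin{proof}
The last two assertions follow from the first by substituting \eqref{eq:rho}. By Markov's inequality, it suffices to prove the upper bound for $\E c$ and the lower bound w.h.p.

For the upper bound we may assume $R>\lambda+s$. Since $me^{-\rho^2/2}\ge1$, it is enough to show that a given row satisfies \eqref{eq:necessary} with probability at most $n^{O(1)}e^{-\rho^2/2}$. We split this event according to whether $\max_jg_j\le\lambda$.

\medskip\noindent\textbf{Few rows without a spike survive.}
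Take $b,d$ from \eqref{eq:bd} and put $t_0=b-\lambda\ge s$, so that $a_*=t_0+d$. If $\max_jg_j\le\lambda$, then \eqref{eq:necessary} with $t=t_0+1$ and \eqref{eq:tail} give
\begin{equation}\label{eq:Zlarge}
Z_t\ge\log\frac m{8n}+\log Q(b+1+C_1)\ge\frac{d^2}2-C_2\ell
\end{equation}
for a constant $C_2>0$. We claim that \eqref{eq:Zlarge} has probability at most $n^{O(1)}e^{-a_*^2/2}$.

Note that either $t_0=s$ or $d=b\ge\lambda$. If $d^2\le(2C_2+2)\ell$, then $t_0=s$ and $a_*^2=O(\ell)$, so the claim is trivial. Otherwise $d\ge t_0$ in both cases, and \eqref{eq:Zlarge} forces $Z_t>0$. Apply Lemma~\ref{lem:moment} with $u=d$ and $\theta=1+2t_0/d\le3$. By Markov's inequality, the probability of \eqref{eq:Zlarge} is at most
\[
nQ(t+d)+e^{-\theta(d^2/2-C_2\ell)}\,n^2e^{-t^2/2}\le n^{O(1)}e^{-(t_0+d)^2/2},
\]
because $\theta d^2/2=d^2/2+t_0d$.

\medskip\noindent\textbf{Few rows with a spike survive.}
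Suppose that $g_k=\max_jg_j>\lambda$. Take $t=s+1$ and $s'=t+C_1$. Coordinate $k$ does not contribute to $Z_t$, so $Z_t$ equals the dip cost $Z'$ of the other coordinates, which is independent of $g_k$. The event $\max_j|g_j|>R$ has probability at most $2n/m$. Outside this event, by Markov's inequality, the probability that $g_k=\max_jg_j>\lambda$ and \eqref{eq:necessary} holds is at most
\[
\frac{8n}m\ \E\Big[e^{Z'}\mathbf{1}\{\min_{j\ne k}g_j\ge-R\}\Big]\int_0^R\frac{\varphi(w)}{Q(w+s')}\,dw .
\]
The expectation is at most $2$, by Lemma~\ref{lem:moment} with $\theta=1$ and $u=R$. By \eqref{eq:tail} the integrand is at most $(1+R+s')e^{Rs'+s'^2/2}\le n^{O(1)}e^{Rs}$. Summing over $k$ gives a total probability of at most $n^{O(1)}e^{-(R-s)^2/2}$. This proves the upper bound.

\medskip
For the lower bound, work on the event of Lemma~\ref{lem:regular} with $\eta=1/2$ and $q=2$. Put $\bar R=\max\{R,\lambda+s\}$ and $R_1=(\bar R^2+6\ell)^{1/2}=\bar R+O(1)$. Define $b,d,a_*$ by \eqref{eq:bd} with $\bar R$ in place of $R$.

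\medskip\noindent\textbf{High spikes are extreme.}
Use the ratio test with $f=f_i$ and $p(\z)=z_1$. At $\x_i$ the ratio is at most $Ke^{\sigma(1-g_{i1})}$. At every other row it is at least $e^{\sigma(s-R_1)}/(2K)$. Hence, for a suitable constant $C_3$, every row with $g_{i1}\ge\bar R-s+C_3$ is extreme.

\medskip\noindent\textbf{Deep dips are extreme.}
Suppose that $g_{i1}\le-a$, where $a$ is chosen below. Use $f(\z)=f_i(\z)+e^{\sigma a}z_1$ and $p(\z)=\frac1n\sum_jz_j$. At $\x_i$ the ratio is at most a constant that does not depend on $a$. Let $\z$ be another row, with Gaussian entries $g'_j$, and put $y=\max\{\lambda,\max_jg'_j\}$ and $w=(-g'_1)_+$. Lemma~\ref{lem:regular}(a,b) gives
\[
\frac{f(\z)}{p(\z)}\ge\exp\Big(\sigma\big(\lambda-y+\max\{s,a-w\}\big)-O(1)\Big).
\]
So there is a constant $L>0$ such that $\x_i$ is extreme whenever every other row has $y\le\lambda+s-L$ or $a\ge L+y+w-\lambda$. If $y>\lambda+s-L$, then $y=\max_jg'_j$, and $y^2+w^2\le R_1^2$ by Lemma~\ref{lem:regular}(c). Thus $\x_i$ is extreme if we choose
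\[
a=L+\max\{y+w-\lambda:\ y\ge\lambda+s-L,\ w\ge0,\ y^2+w^2\le R_1^2\}.
\]

Clearly $a\ge s$. We check that $a^2\le a_*^2+O(\ell)$. If $\bar R\ge\sqrt2(\lambda+s)$, then $y+w\le\sqrt2R_1$ gives $a\le a_*+O(1)$, which suffices. Otherwise $b=\lambda+s\ge d$. Write $y=b-L+\tau$ with $0\le\tau=O(\ell)$. The constraint becomes
\[
w^2+\tau^2+2\tau(b-L)\le R_1^2-(b-L)^2=d^2+O(\ell).
\]
In particular $w\le b+O(1)$, and therefore
\[
(w+\tau)^2\le d^2+O(\ell)+2\tau(w-b+L)\le d^2+O(\ell).
\]
Hence $a\le s+\sqrt{d^2+O(\ell)}$. Since $s^2=2\ell$, this gives $a^2\le(s+d)^2+O(\ell)$, as required.

\medskip\noindent\textbf{Counting.}
The number of rows with $g_{i1}\le-a$ or $g_{i1}\ge\bar R-s+C_3$ is binomial. By \eqref{eq:tail}, its mean is at least $n^{-O(1)}me^{-\rho^2/2}$. This includes the case $R\le\lambda+s$, where $a_*=s$. If the mean is at least $n$, the number is at least half its mean w.h.p. If the mean is less than $n$, the lower bound follows from $c\ge1$.
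\end{proof}

\subsection{The first threshold}
The factor $n^{O(1)}$ in Theorem~\ref{thm:count} does not distinguish $c=m$ from $c=o(m)$. The next theorem does.

\begin{theorem}\label{thm:threshold}
Let $R_*=\lambda+s+\sigma$ and $\kappa=2\sigma^{-1}\log K$, and fix $\varepsilon>0$.
\begin{itemize}
\item[(a)] If $R\le R_*-\kappa-\varepsilon$, then $c=m$ w.h.p.
\item[(b)] If $R\ge R_*+\kappa+\varepsilon$, then $\E c=o(m)$.
\end{itemize}
\end{theorem}

For i.i.d.\ entries we have $\kappa=0$, so the transition is located within a factor $n^{o(1)}$ of $m_*=e^{R_*^2/2}$.

\begin{proof}
Note that $e^{\sigma R_*}=\nu^2ne^{\sigma s}$ and $e^{\sigma\kappa}=K^2$. Take $\eta$ small in terms of $\varepsilon$ and $\sigma$.

\medskip\noindent\textbf{Below the threshold.}
Put $R'=R_*-\kappa-\varepsilon$ and $J=\{j:\max_ig_{ij}\le R'\}$. The expected number of columns outside $J$ is at most $nmQ(R')\le n/R'$, so $|J|\ge n-n/\sqrt\ell$ w.h.p. Let $p(\z)=\sum_{j\in J}z_j$. Lemma~\ref{lem:regular}(c) with $q=2$ gives $\xi_i^{(2)}\le n^{1/\sqrt2+o(1)}$. Since $n=o(e^{\sigma R'})$, Lemma~\ref{lem:regular}(b) shows that
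\[
(1-\eta)\nu n\le p(\x_i)\le(1+o(1))Ke^{\sigma R'}\qquad\text{for all }i.
\]
By Lemma~\ref{lem:regular}(a), for all $i'\ne i$,
\[
\frac{f_i(\x_i)}{p(\x_i)}\le\frac{Ke^{\sigma\eta}}{(1-\eta)\nu n}
<\frac{(1-\eta)Ke^{\sigma\varepsilon}}{(1+o(1))\nu n}\le\frac{f_i(\x_{i'})}{p(\x_{i'})}.
\]
Every row passes the ratio test.

\medskip\noindent\textbf{Above the threshold.}
We show that $\x_1$ is w.h.p.\ not extreme. The same estimates apply to every row. Let $i(k)$ maximize $g_{ik}$ over $i\ge2$, and put $\vv^k=\x_{i(k)}$. W.h.p.\ the following hold:
\begin{itemize}
\item the indices $i(k)$ are distinct, since $n^2/m\to0$;
\item $g_{i(k),k}\ge R-\eta$ for all $k$, since $(m-1)Q(R-\eta)\ge e^{\eta R/2}$;
\item $\min_jg_{1j}\ge-s$, since $nQ(s)\le1/s$.
\end{itemize}
Fix $j$. The indices $i(k)$ with $k\ne j$ are independent of row $1$ and of column $j$. Given distinct values for them, the products $\xi_{1k}\xi_{i(k),j}$, $k\ne j$, are i.i.d.\ with mean $\nu^2$ and finite fourth moment. Their sum exceeds $(1+\eta)\nu^2n$ with probability $O(n^{-2})$. Hence w.h.p., for all $j$,
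\[
\sum_{k\ne j}X_{1k}\frac{v^k_j}{v^k_k}\le K^2(1+\eta)\nu^2ne^{-\sigma(R-\eta)}\le e^{-\sigma s}\le X_{1j}.
\]
By Lemma~\ref{lem:rebuild}, $\x_1$ lies in the cone of the other rows.
\end{proof}

\subsection{The collapsed cone}

\begin{theorem}\label{thm:shape}
Fix $\varepsilon>0$. If $R\ge(1+\sqrt2+\varepsilon)\lambda$, then w.h.p.\ every column of $\U$ is within Euclidean distance $1/n$ of a standard basis vector.
\end{theorem}

Cone Collapse is initialized at the identity matrix. In this regime its output consists of many near copies of the rays it started from.

\begin{proof}
Put $\beta=R/\lambda$ and fix a small $\delta>0$. Assume \eqref{eq:necessary} for all extreme rows, and Lemma~\ref{lem:regular}(c) with $q\ge B^2/\delta^2+2$. Then each row has at most $B^2/\delta^2$ Gaussian entries below $-\delta\lambda$.

Consider an extreme row. Let $\alpha\lambda$ be the Euclidean norm of its Gaussian entries below $-\delta\lambda$. Let $y\lambda$ and $y'\lambda$ be the positive parts of its largest and second largest Gaussian entries, and put $\bar y=\max\{1,y\}$. Lemma~\ref{lem:regular}(c) gives
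\begin{equation}\label{eq:budget}
y^2+y'^2+\alpha^2\le\beta^2+o(1).
\end{equation}
For a nonnegative vector $\z\neq0$ and $t\ge0$ we have $(z_j-t)_+\le z_j(1-t/\|\z\|_2)_+$. Together with \eqref{eq:tail}, this gives $Z_{\tau\lambda}\le\frac12\lambda^2(\alpha-\tau)_+^2+o(\lambda^2)$ for $\tau\ge\delta$. So \eqref{eq:necessary} implies, uniformly over bounded $\tau\ge\delta$,
\[
\Psi(\tau):=\sqrt{(\bar y+\tau)^2+(\alpha-\tau)_+^2}\ \ge\ \beta-o(1).
\]
Take $\tau_0=(\alpha-\bar y)_+/2$. Since $\Psi(\tau_0+\delta)\le\Psi(\tau_0)+\delta$, we obtain for large $n$
\begin{equation}\label{eq:tight}
\Psi(\tau_0)^2=\bar y^2+\alpha^2-\tfrac12(\alpha-\bar y)_+^2\ \ge\ \beta^2-2B\delta .
\end{equation}

\noindent\textbf{The row has a spike.}
The expression for $\Psi(\tau_0)^2$ increases with $\alpha$, and $\alpha\le\beta+o(1)$. If $\bar y=1$, it is therefore at most $(1+\beta)^2/2+o(1)$. But $\beta^2-(1+\beta)^2/2=((\beta-1)^2-2)/2\ge\sqrt2\,\varepsilon$, which contradicts \eqref{eq:tight} when $2B\delta<\varepsilon$. Hence $\bar y=y$.

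\medskip\noindent\textbf{The spike dominates the row.}
Subtracting \eqref{eq:tight} from \eqref{eq:budget} gives $y'^2+\frac12(\alpha-y)_+^2\le3B\delta$. Thus $y'=O(\sqrt\delta)$ and $\alpha\le y+O(\sqrt\delta)$, and \eqref{eq:tight} yields $y\ge\beta/\sqrt2-O(\sqrt\delta)$. These constants depend only on $B$. Since $\beta/\sqrt2>1.7$, we have $y-y'\ge1.6$ for small $\delta$.

Let $k$ be the position of the largest Gaussian entry of the row $\x$. Then $x_j/x_k\le Kn^{-1.6}$ for all $j\ne k$. The tangent of the angle between $\x$ and $\mathbf{e}_k$ is therefore at most $Kn^{-1.1}\le1/n$, and it bounds the distance between the corresponding unit vectors.
\end{proof}

\section{Consequences for clustering}\label{sec:cluster}

\paragraph{Objective.}
Let $\mathbf{Y}\ge0$ have $n$ rows, and let $\A\in\mathbb{R}_+^{n\times r}$ satisfy $\A^\top\A=\mathbf{I}_r$. Then
\[
\min_{\mathbf{S}\ge0}\|\mathbf{Y}-\A\mathbf{S}\|_F^2=\|\mathbf{Y}\|_F^2-\|\A^\top\mathbf{Y}\|_F^2,
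\]
so ONMF maximizes the score $\|\A^\top\mathbf{Y}\|_F^2$. Call $\A$ \emph{$\zeta$-optimal for $\mathbf{Y}$} if its score is at least $1-\zeta$ times the maximum. Sample $j$ receives the label $\arg\max_kA_{jk}$. Plain ONMF takes $\mathbf{Y}=\X^\top$, and CC--NMF takes $\mathbf{Y}=\U$. Under Theorem~\ref{thm:threshold}(a), CC--NMF is exactly ONMF applied after normalizing the features.

\paragraph{Planted clusters.}
Fix $r\ge2$ and split the samples into $r$ equal classes. Let $\HH\in\mathbb{R}_+^{r\times n}$ be their indicator matrix, scaled so that $\HH\HH^\top=\mathbf{I}_r$. Suppose that $\M=\mathbf{W}\HH$ with $\mathbf{W}^\top\mathbf{W}\succeq\gamma mn\,\mathbf{I}_r$ for a fixed $\gamma>0$. For example, take $M_{ij}=2$ if $i$ is congruent to the class of $j$ modulo $r$, and $M_{ij}=1$ otherwise.

\begin{corollary}\label{cor:cluster}
In the planted model with $R\ge(1+\sqrt2+\varepsilon)\lambda$, the following hold w.h.p.
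\begin{itemize}
\item[(a)] Every $o(1)$-optimal $\A$ for $\X^\top$ labels all but $o(n)$ samples correctly, up to renaming the classes.
\item[(b)] Every labeling $[n]\to[r]$, after at most $r$ labels are changed, is produced by some $4n^{-1/2}$-optimal $\A$ for $\U$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) The matrix $\E\X^\top\X$ equals $\nu^2\M^\top\M$ plus a diagonal matrix with entries $O(m)$. Also $\E\|\X^\top\X-\E\X^\top\X\|_F^2=O(n^2m)=o(m^2)$. So w.h.p.\ $\|\X\A\|_F^2=\nu^2\|\M\A\|_F^2+O(m)$ for all feasible $\A$. The choice $\A=\HH^\top$ attains $\|\M\A\|_F=\|\M\|_F$. Hence an $o(1)$-optimal $\A$ satisfies
\[
o(mn)=\|\M(\mathbf{I}-\A\A^\top)\|_F^2\ge\gamma mn\big(r-\|\HH\A\|_F^2\big).
\]
The singular values of the nonnegative $r\times r$ matrix $\HH\A$ are at most one, so they all tend to one. Nonnegative orthogonal matrices are permutation matrices. By compactness, $\HH\A=\mathbf{I}_r+o(1)$ after renaming, and so $\|\A-\HH^\top\|_F^2=2r-2\operatorname{tr}(\HH\A)=o(1)$. The columns of $\A$ have disjoint supports, so a mislabeled sample has entry zero in its true column. It therefore contributes at least $r/n$ to $\|\A-\HH^\top\|_F^2$.

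(b) By Theorem~\ref{thm:shape}, $\U=\mathbf{U}_0+\boldsymbol{\Delta}$, where the columns of $\mathbf{U}_0$ are standard basis vectors and those of $\boldsymbol{\Delta}$ have norm at most $1/n$. Let $\mathbf{e}_j$ occur $N_j$ times in $\mathbf{U}_0$. Let $j_1,\dots,j_r$ index the $r$ largest counts, and let $N$ be their sum. Since $c\le nN$, we have $\|\boldsymbol{\Delta}\|_F\le\sqrt{N/n}$. The squared row norms of a feasible $\A$ lie in $[0,1]$ and sum to $r$, so
\[
\|\A^\top\mathbf{U}_0\|_F^2=\sum_jN_j\sum_kA_{jk}^2\le N.
\]
The maximal score is thus at most $N(1+n^{-1/2})^2$.

Given a labeling, change the label of $j_k$ to $k$ for each $k$. Let column $k$ of $\A$ be a unit vector that is positive on the samples labeled $k$ and zero elsewhere. This $\A$ is feasible and produces the labeling. As its columns tend to $\mathbf{e}_{j_1},\dots,\mathbf{e}_{j_r}$, its score tends to a limit of at least $N(1-n^{-1/2})^2$. Finally, $(1-n^{-1/2})^2/(1+n^{-1/2})^2>1-4n^{-1/2}$.
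\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under log-normal noise, the extreme rays of the data cone first include every feature. Their number then falls as features are added, until only rays near the coordinate axes remain. Up to polynomial factors, the count is the same for every signal with entries in $[1,K]$.

The results are asymptotic, with $\sigma$ fixed, and do not cover sparse matrices. Since $m_*\ge n^{3+2\sqrt2}$ for every $\sigma$, while the benchmarks of \cite{source} have $m<n^{2.4}$, the model suggests that matrices of those sizes lie in the first regime. It proves nothing about those datasets. Corollary~\ref{cor:cluster}(b) concerns nearly optimal solutions, and we do not know whether the exact maximizer can recover the clusters from lower-order terms. Natural next questions are the count for power-law entries, and the behavior of $c$ when $\log m$ is much larger than $\log^2n$.

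\appendix
\section{Proof for Lemma~\ref{lem:regular}}
Recall that $\log m=O(\ell^2)$. Choose a constant $T$ with $\E\min\{\xi_{ij},T\}\ge(1-\eta/3)\nu$.

(a) By \eqref{eq:tail}, $\E|D_i|=nQ(s-\eta)\ge2e^{\eta s/2}\ge2\ell^3$. By Chernoff's bound, $|D_i|\ge\ell^3$ except with probability $e^{-\Omega(\ell^3)}$. Condition on such a row $i$. By Hoeffding's inequality, the average of $\min\{\xi_{i'j},T\}$ over $j\in D_i$ is at least $(1-\eta)\nu$, except with probability $e^{-\Omega(\ell^3)}$. Take a union bound over $i$ and $i'$. The bound on $f_i(\x_i)$ follows from the definition of $D_i$.

(b) By Hoeffding's inequality, except with probability $e^{-\Omega(\sqrt n)}$,
\[
\sum_{j=1}^n\min\{\xi_{ij},T\}\ge(1-\eta/2)\nu n
\qquad\text{and}\qquad
\sum_{j=1}^n\min\{\xi_{ij},n^{1/4}\}\le2\nu n .
\]
Removing $n/\sqrt\ell$ terms from the first sum costs $o(n)$, which gives the lower bound. Fix an integer $q_0>32B^2$. The probability that $q_0$ of the $\xi_{ij}$ in a given row exceed $n^{1/4}$ is at most $(ne^{-\lambda^2/32})^{q_0}=o(m^{-2})$. Otherwise the entries in $J$ that exceed $n^{1/4}$ sum to at most $\max_{j\in J}\xi_{ij}+q_0\xi_i^{(2)}$. Take a union bound over $i$.

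(c) A chi-square variable with $q$ degrees of freedom exceeds $u$ with probability $O((1+u)^{q/2}e^{-u/2})$. There are at most $mn^q$ pairs $(i,S)$ with $|S|=q$, so the failure probability is $O(\ell^q/n)$. \qed

\section{Proof for Lemma~\ref{lem:rebuild}}
By hypothesis, the continuous map
\[
\mathbf{y}\longmapsto\Big(x_j-\sum_{k\ne j}y_kv^k_j/v^k_k\Big)_{j\in[n]}
\]
sends the box $\prod_j[0,x_j]$ into itself. By Brouwer's theorem it has a fixed point $\mathbf{y}\ge0$, and then $\x=\sum_k(y_k/v_k^k)\vv^k$. \qed

\section{Proof for Lemma~\ref{lem:absorb}}
Condition on one row $\x$, with Gaussian entries $g_j$ and $\xi_j=e^{\sigma g_j}$. Suppose that $Q(h+t+C_0)e^{-Z_t}>8n/m$ for some $t\ge s$. Put $\tau_j=g_j+t$ if $g_j<-t$, and $\tau_j=s$ otherwise. Call another row, with Gaussian entries $g'_j$, \emph{$k$-good} if
\[
g'_k\ge h+t+C_0\qquad\text{and}\qquad g'_j\le\tau_j\ \text{ for all }j\ne k.
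\]
This has probability at least $Q(h+t+C_0)e^{-Z_t}(1-Q(s))^n\ge4n/m$. The expected number of $k$-good rows is thus at least $2n$, and there are at least $n$ of them except with probability $e^{-n/4}$. Let $\vv^k$ be the average of the first $n$.

Fix $k$ and $j\ne k$, and condition on the set of $k$-good rows. Their noise variables in column $j$ are independent. They are bounded by $e^{\sigma s}=n^{o(1)}$ and have mean at most $\nu$. By Hoeffding's inequality, $v^k_j\le2\nu K$ except with probability $e^{-\sqrt n}$. If $g_j<-t$, we also have $v^k_j\le Ke^{\sigma t}\xi_j$ by the definition of $\tau_j$. If $g_j\ge-t$, then $e^{\sigma t}\xi_j\ge1$. So, except with probability $2n^2e^{-\sqrt n}$, for all $k$ and all $j\ne k$,
\[
v^k_j\le2\nu Ke^{\sigma t}\xi_j,\qquad v^k_k\ge e^{\sigma(h+t+C_0)}=2\nu K^2e^{\sigma t}e^{\sigma h}.
\]
Since $\sum_kx_k\le Ke^{\sigma h}$, it follows that $\sum_{k\ne j}x_kv^k_j/v^k_k\le\xi_j\le x_j$ for all $j$. By Lemma~\ref{lem:rebuild}, $\x$ is not extreme. A union bound over the rows gives a failure probability of at most $2mn^2e^{-\sqrt n}=o(1/m)$. \qed

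\section{Proof for Lemma~\ref{lem:moment}}
Put $\omega=\int_0^u\varphi(t+w)Q(w)^{-\theta}\,dw$. We have $Z_t>0$ exactly when some $g_j<-t$. By independence, the expectation in the lemma therefore equals
\[
(1-Q(t)+\omega)^n-(1-Q(t))^n\le(1+\omega)^n-1 .
\]
Omitting a coordinate replaces the exponent $n$ by $n-1$. For $0\le w\le u$ we have $(\theta-1)w^2/2\le tw$, so \eqref{eq:tail} gives
\[
\varphi(t+w)Q(w)^{-\theta}\le2\pi(1+w)^3e^{-t^2/2-tw+(\theta-1)w^2/2}\le2\pi(1+u)^3e^{-t^2/2}.
\]
Hence $\omega=O(\ell^4)e^{-t^2/2}$. Since $t\ge s+1$, we get $n\omega=O(\ell^4e^{-s})=o(1)$. Thus $(1+\omega)^n-1\le2n\omega\le\min\{1,n^2e^{-t^2/2}\}$ for large $n$. \qed

\end{document}
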